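\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rhat}{\widehat R}
\newcommand{\Rbar}{\overline R}
\newcommand{\piT}{{\pi_\dagger}}
\newcommand{\piD}{{\pi_{\mathcal D}}}
\newcommand{\epsA}{{\epsilon_\dagger}}
\newcommand{\epsD}{{\epsilon_{\mathcal D}}}

\title{Defense Against Reward Poisoning Attacks Without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Banihashem, Singla, and Radanovic on defending against minimum-cost reward poisoning. The theorem identifies a policy with the best worst-case return, and certifies that its true return is at least its poisoned return. The original proof uses strong duality and the KKT conditions to describe every reward function that the attacker could have started from. We show that this description is unnecessary: if the certificate failed, then subtracting a small multiple of the defender's occupancy measure from the poisoned rewards would give a cheaper attack. Subtracting other vectors yields the accompanying bounds on attack influence and the results for an unknown attack parameter, with the original hypotheses and constants.
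\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can be trusted only as far as its rewards can. An attacker who edits them can make a policy of its choice optimal, and a well-studied attack does so with the smallest possible edit \cite{ma,rakhsha}. Banihashem, Singla, and Radanovic \cite{bsr} discovered that this economy can be used against the attacker. Their main theorem reduces the search for a worst-case optimal policy to a linear program, and shows that the value of this program is a lower bound on the policy's true score.

Their proof first inverts the attack. Strong duality supplies Karush--Kuhn--Tucker (KKT) multipliers, the multipliers parametrize all candidates for the true reward function, and the score of a policy is then minimized over the multipliers. Yet no multiplier appears in the conclusion. This raises a question: \emph{Can the defense be justified without inverting the attack?}

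It can. The defender's constraints on an occupancy measure $\psi$ say exactly that the attack still succeeds when the poisoned reward $\Rhat$ is replaced by $\Rhat-t\psi$ for small $t>0$. The attacker chose the cheapest attack, so this replacement cannot move closer to the true reward $\Rbar$. Expanding the squared distance gives $\ip{\psi}{\Rbar}\ge\ip{\psi}{\Rhat}$, which is the certificate.

\medskip\noindent\textbf{Contributions.}
Theorems 1--6 below are those of \cite{bsr}, with the same numbering. What we contribute is their proofs.
\begin{itemize}
\item We prove the main theorem (Theorem~\ref{thm:main}) without multipliers, duality, Farkas' lemma, or a separation theorem.
\item We prove the reduction to neighbor policies, which \cite{bsr} quotes from \cite{rakhsha}, by reading one linear identity at one coordinate. No value functions or induction are involved.
\item We obtain Theorems 2--6 from the same two ingredients.
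\end{itemize}

\section{Related Work}

Three lines of work bear on this paper.

\medskip\noindent\textbf{Reward poisoning attacks.}
The attack model comes from Ma et al.\ \cite{ma} and Rakhsha et al.\ \cite{rakhsha}. The latter showed that it is enough to compare the target policy with the policies that differ from it in one state. This is Lemma~\ref{lem:neighbor} below.

\medskip\noindent\textbf{Defenses against reward poisoning.}
The closest work is \cite{bsr}, and Table~\ref{tab:compare} compares its argument with ours. We keep several of its ideas: the policy that witnesses feasibility, the ray of rewards that defeats an infeasible policy, the combination of occupancy measures behind Theorem~\ref{thm:influence}, and the two estimates behind Theorem~\ref{thm:beta}, which we derive more briefly. Our comparison is with the arXiv version. The journal version \cite{bsrj} also studies other attack costs, and we have not examined its proofs. Zeng et al.\ \cite{zeng} prove a minimax equality for a bounded-reward version of the defense problem, and Nika et al.\ \cite{nika} study online defense against an adaptive attacker. We know of no earlier proof of Theorem~\ref{thm:main} that avoids duality.

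\medskip\noindent\textbf{Projections and occupancy measures.}
The tools we use are classical. Perturbing a nearest point in a feasible direction is the textbook proof of the variational inequality for projections \cite{hul}. Identity~\eqref{eq:identity} is the expansion of a feasible point along the edges at a vertex, familiar from the simplex method. Paired with a reward function, it becomes the performance difference lemma \cite{kl}. We prove both facts where they are needed.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.43\textwidth}p{0.26\textwidth}}
\toprule
Step & In \cite{bsr} (with its lemma numbers) & Here\\
\midrule
Neighbor reduction & Quoted from \cite{rakhsha}, where it rests on $Q$-values (Lemma 2) & One linear identity\\
Worst-case score & Strong duality and KKT (Lemma 7), the cone of candidate rewards (Lemma 1), and minimization over that cone (Lemma 8) & Expanding a square, once in each direction\\
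Recovering a policy & A theorem quoted from \cite{syed} (Lemma 4) & The definition of $\Psi$\\
\midrule
Theorem 3 & Dual norms, auxiliary rewards, and $Q$-values (Lemmas 3, 5, 6) & The same identity\\
Theorems 5 and 6 & A second KKT analysis (Lemmas 11, 12) & Reduction to a known parameter\\
\bottomrule
\end{tabular}
\caption{The two arguments. The first three rows concern the main theorem.}
\label{tab:compare}
\end{table}

\section{Formal Setting}

This section recalls the model of \cite{bsr} and fixes notation.

\subsection{Preliminaries}

Fix a Markov decision process (MDP) with finite state set $S$, finite action set $A$ with $|A|\ge2$, transition probabilities $P(s,a,s')$, discount factor $\gamma\in[0,1)$, and initial distribution $\sigma$. Reward functions are vectors in $\mathbb R^{S\times A}$, and $\|\cdot\|$ is the Euclidean norm. Let $\Pi$ be the set of stationary stochastic policies and $\Pi^{\rm det}$ its subset of deterministic policies. The occupancy measures of $\pi\in\Pi$ are the probability vectors
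\[
\psi^\pi(s,a)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[s_t=s,\ a_t=a\mid\pi,\sigma],
\qquad
\mu^\pi(s)=\sum_a\psi^\pi(s,a).
\]
Thus $\psi^\pi(s,a)=\mu^\pi(s)\pi(a|s)$. We write $\Psi=\{\psi^\pi:\pi\in\Pi\}$. The \emph{score} of $\pi$ under $R$ is $\rho^\pi=\ip{\psi^\pi}{R}$. We adopt the ergodicity assumption of \cite{bsr} in the form in which it is used there: $\mu^\pi(s)>0$ for all $\pi$ and $s$.

\subsection{Reward Poisoning Attacks}

The attacker has a target policy $\piT\in\Pi^{\rm det}$. Let $N=\{(s,a):a\ne\piT(s)\}$ be the set of off-target pairs. For a margin $\epsilon>0$, the attack $\mathcal A(R',\piT,\epsilon)$ on a reward function $R'$ is the solution of
\begin{equation}\tag{P1}
\min_{R\in K_\epsilon}\|R-R'\|,
\qquad
K_\epsilon=\bigl\{R:\rho^{\piT}\ge\rho^\pi+\epsilon\ \text{ for all }\pi\in\Pi^{\rm det}\setminus\{\piT\}\bigr\}.
\end{equation}
The set $K_\epsilon$ is closed and convex, and it contains a large negative multiple of the indicator of $N$. So the solution exists and is unique.

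For $e=(s,a)\in N$, the \emph{neighbor} $\pi_e$ plays $a$ in state $s$ and agrees with $\piT$ elsewhere. It is written $\piT\{s;a\}$ in \cite{bsr}. Put
\[
d_e=\psi^{\pi_e}-\psi^{\piT},\qquad \Gamma_e(\pi)=\ip{d_e}{\psi^\pi}.
\]
The only off-target pair that $\pi_e$ uses is $e$, so
\begin{equation}\label{eq:diag}
d_e(e)=\mu^{\pi_e}(s)>0,\qquad d_e(f)=0\quad\text{for } f\in N\setminus\{e\}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:mdp}.

\begin{lemma}[Rakhsha et al.]\label{lem:neighbor}
For $\epsilon>0$, we have $K_\epsilon=\{R:\ip{d_e}{R}\le-\epsilon\text{ for all }e\in N\}$. Under any $R\in K_\epsilon$, the only optimal policy in $\Pi$ is $\piT$.
\end{lemma}

\subsection{Problem Statement}

The agent observes $\Rhat=\mathcal A(\Rbar,\piT,\epsA)$, where $\Rbar$ is the unknown true reward function and $\epsA>0$. It can recover $\piT$ as the optimal policy under $\Rhat$. Scores under $\Rhat$ and $\Rbar$ are written $\widehat\rho^\pi$ and $\overline\rho^\pi$. The reward functions that explain the observation with margin $\epsilon$ form the set
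\[
U_\epsilon=\{R:\mathcal A(R,\piT,\epsilon)=\Rhat\}.
\]
An agent that knows $\epsA$ solves
\begin{equation}\tag{P2a}\label{P2a}
\max_{\pi\in\Pi}\ \inf_{R\in U_{\epsA}}\ip{\psi^\pi}{R}.
\end{equation}
An agent that only has a presumed upper bound $\epsD>0$ on $\epsA$ solves
\begin{equation}\tag{P2b}\label{P2b}
\max_{\pi\in\Pi}\ \inf_{0<\epsilon\le\epsD}\ \inf_{R\in U_\epsilon}\ip{\psi^\pi}{R}.
\end{equation}

\section{Known Parameter Setting}\label{sec:known}

We first treat \eqref{P2a}. The proofs for this section are in Appendix~\ref{app:known}.

\subsection{Optimal Defense Policy}

Let $\Theta^\epsilon=\{e\in N:\ip{d_e}{\Rhat}=-\epsilon\}$ index the neighbor constraints that are tight at $\Rhat$. The next lemma minimizes any linear function over $U_\epsilon$, and its proof does not require a description of that set.

\begin{lemma}\label{lem:key}
Let $\epsilon>0$ and $\Rhat\in K_\epsilon$. For every $v\in\mathbb R^{S\times A}$,
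\[
\inf_{R\in U_\epsilon}\ip{v}{R}=
\begin{cases}
\ip{v}{\Rhat}&\text{if }\ip{d_e}{v}\ge0\text{ for all }e\in\Theta^\epsilon,\\
-\infty&\text{otherwise.}
\end{cases}
\]
\end{lemma}

In the first case, the attacker could have moved from $\Rhat$ in direction $-v$ and chose not to. In the second, some tight constraint has $\ip{d_e}{v}<0$, and the attacker could have arrived from arbitrarily far along its normal $d_e$. For $v=\psi^\pi$ this is the formula that \cite{bsr} derives from the KKT conditions, and it leads to the main theorem.

\begin{theorem}\label{thm:main}
For $\epsilon=\epsA$, the problem
\begin{equation}\tag{P3}\label{P3}
\max_{\psi\in\Psi}\ip{\psi}{\Rhat}
\qquad\text{s.t.}\qquad\ip{d_e}{\psi}\ge0\quad\text{for all }e\in\Theta^\epsilon
\end{equation}
is feasible and attains its maximum. For any maximizer $\psi_{\max}$, the policy
\begin{equation}\label{eq:policy}
\piD(a|s)=\frac{\psi_{\max}(s,a)}{\sum_{a'}\psi_{\max}(s,a')}
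\end{equation}
solves \eqref{P2a}. It satisfies $\overline\rho^{\piD}\ge\widehat\rho^{\piD}$, and $\Gamma_e(\piD)\ge0$ for every $e\in\Theta^{\epsA}$.
\end{theorem}

Problem \eqref{P3} is a linear program, since $\Psi$ is the set of nonnegative solutions of the flow equations \eqref{eq:flow}; see \cite{syed}. This matters for computation, but our proofs do not use it.

\subsection{Attack Influence}

Let $\pi^*$ be optimal under $\Rbar$. The \emph{attack influence} on $\pi$ is $\Delta^\pi=\overline\rho^{\pi^*}-\overline\rho^\pi$. For the policy $\piD$ of Theorem~\ref{thm:main}, set
\[
\widehat\Delta=\widehat\rho^{\piT}-\widehat\rho^{\piD},
\qquad
B(\kappa)=\max\bigl\{\widehat\Delta,\ \kappa(\Delta^{\piT}+\epsA)+\widehat\Delta-\epsA\bigr\}.
\]
Whether $\Delta^{\piD}$ admits a bound of this form with $\kappa\le1$ is decided by the condition
\begin{equation}\label{eq:cond}
\Gamma_e(\piD)\ge\Gamma_e(\piT)\qquad\text{for all }e\in\Theta^{\epsA}.
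\end{equation}

\begin{theorem}\label{thm:influence}
If \eqref{eq:cond} holds, then $\Delta^{\piD}\le B\bigl(\frac{\zeta}{1+\zeta}\bigr)$, where
\[
\zeta=\max_{e\in\Theta^{\epsA},\ \pi\in\Pi^{\rm det}}
\frac{\Gamma_e(\pi)-\Gamma_e(\piD)}{\Gamma_e(\piD)-\Gamma_e(\piT)}.
\]
As in \cite{bsr}, we take $\zeta=0$ if $\Theta^{\epsA}$ is empty, and $\frac{\zeta}{1+\zeta}=1$ if some denominator vanishes.
\end{theorem}

The factor can be made explicit when a change of one action has little effect on the state occupancy. Let $\beta^\mu=\max_{e\in N}\|\mu^{\pi_e}-\mu^{\piT}\|_\infty$ and $\mu_{\min}=\min_{\pi,s}\mu^\pi(s)$.

\begin{theorem}\label{thm:beta}
If $b=\beta^\mu/\mu_{\min}^2$ is at most $1$, then \eqref{eq:cond} holds and $\Delta^{\piD}\le B\bigl(\frac{1+2b}{2+b}\bigr)$.
\end{theorem}

Without \eqref{eq:cond}, the defense can lose to the target policy by any amount.

\begin{theorem}\label{thm:necessary}
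Suppose that \eqref{eq:cond} fails for the given $\Rhat$. For every $\delta>0$, some $\Rbar\in U_{\epsA}$ has $\Delta^{\piD}\ge\Delta^{\piT}+\delta$.
\end{theorem}

\section{Unknown Parameter Setting}\label{sec:unknown}

Let $\widehat\epsilon=\min_{e\in N}(\widehat\rho^{\piT}-\widehat\rho^{\pi_e})$ be the observed margin, so that $\widehat\epsilon\ge\epsA$. Put $\epsilon_0=\min\{\epsD,\widehat\epsilon\}$. Appendix~\ref{app:unknown} shows that \eqref{P2b} is the same problem as \eqref{P2a} with margin $\epsilon_0$. The two theorems below follow from this.

\subsection{Overestimating Attack Parameter}

When the presumed bound is valid, the earlier guarantees carry over.

\begin{theorem}\label{thm:over}
Let $\epsD\ge\epsA$. Then \eqref{P3} with $\epsilon=\epsilon_0$ is feasible, and any maximizer yields through \eqref{eq:policy} a solution $\piD$ of \eqref{P2b} with $\overline\rho^{\piD}\ge\widehat\rho^{\piD}$. If this policy satisfies \eqref{eq:cond}, it obeys the bound of Theorem~\ref{thm:influence}.
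\end{theorem}

\subsection{Underestimating Attack Parameter}

When the presumed bound is too small, the agent concludes that nothing was poisoned.

\begin{theorem}\label{thm:under}
Let $\epsD<\epsA$. Then the only solution of \eqref{P2b} is $\piD=\piT$, and so $\Delta^{\piD}=\Delta^{\piT}$.
\end{theorem}

\section{Concluding Discussions}

The guarantees of \cite{bsr} come from comparing the attack with nearby attacks, and they do not depend on solving the inverse problem. We end with one consequence and one limitation.

\medskip\noindent\textbf{Attackers with further constraints.}
The competing attack $\Rhat-t\psi^{\piD}$ only lowers rewards. The certificate therefore survives any additional penalty or constraint on raising rewards, even one that is nonconvex or unknown to the defender. Remark~\ref{rem:monotone} makes this precise.

\medskip\noindent\textbf{Scope.}
The argument uses the Euclidean cost, and it does not address the general costs of \cite{bsrj}. We have also not revisited the experiments of \cite{bsr} or its appendix results on MDPs with action-independent transitions.

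\appendix

\section{List of Appendices}

\begin{itemize}
\item Appendix~\ref{app:mdp} proves the neighbor reduction (Lemma~\ref{lem:neighbor}).
\item Appendix~\ref{app:known} proves the results of Section~\ref{sec:known}. The proof of the main theorem is complete at the end of Appendix~\ref{app:main}.
\item Appendix~\ref{app:unknown} proves the results of Section~\ref{sec:unknown}.
\end{itemize}

\section{Background and Additional MDP Properties}\label{app:mdp}

Separating the first time step in the definition of $\psi^\pi$ gives the flow equations
\begin{equation}\label{eq:flow}
\sum_a\psi^\pi(s,a)=(1-\gamma)\sigma(s)+\gamma\sum_{x,a}P(x,a,s)\,\psi^\pi(x,a).
\end{equation}
They imply that every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:identity}
\psi^\pi-\psi^{\piT}=\sum_{e\in N}c_e\,d_e,
\qquad c_e=\frac{\psi^\pi(e)}{d_e(e)}\ge0.
\end{equation}
Indeed, let $z$ be the difference of the two sides. By \eqref{eq:diag}, $z$ vanishes on $N$. Call its remaining entries $y(s)=z(s,\piT(s))$. Since $z$ is a combination of differences of occupancy measures, the term with $\sigma$ cancels in \eqref{eq:flow}, leaving $y(s)=\gamma\sum_xP(x,\piT(x),s)\,y(x)$. Hence $\|y\|_1\le\gamma\|y\|_1$, and $z=0$.

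\begin{proof}[Proof of Lemma~\ref{lem:neighbor}]
The neighbor constraints are among those that define $K_\epsilon$. Conversely, if $R$ satisfies them, then \eqref{eq:identity} gives
\[
\rho^{\piT}-\rho^\pi\ge\epsilon\sum_ec_e .
\]
For $\pi\ne\piT$ the sum is positive because $\mu^\pi>0$, so $\piT$ is uniquely optimal. If $\pi$ is deterministic and $\pi(s)\ne\piT(s)$, read \eqref{eq:identity} at the coordinate $(s,\piT(s))$. There the left side equals $-\mu^{\piT}(s)<0$, and each $d_e$ is at least $-\mu^{\piT}(s)$. Thus $\sum_ec_e\ge1$, and $R\in K_\epsilon$.
\end{proof}

\section{Proofs of Section~\ref{sec:known}}\label{app:known}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
\textbf{Case 1:} $\ip{d_e}{v}\ge0$ for all $e\in\Theta^\epsilon$.
Subtracting $tv$ from $\Rhat$ preserves the tight neighbor constraints for all $t>0$, and the finitely many slack ones for small $t$. So $\Rhat-tv\in K_\epsilon$ for small $t>0$, by Lemma~\ref{lem:neighbor}. For $R\in U_\epsilon$, the point of $K_\epsilon$ nearest to $R$ is $\Rhat$, and therefore
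\begin{equation}\label{eq:square}
0\le\|R-\Rhat+tv\|^2-\|R-\Rhat\|^2=2t\ip{v}{R-\Rhat}+t^2\|v\|^2.
\end{equation}
Dividing by $t$ and letting $t\to0$ gives $\ip{v}{R}\ge\ip{v}{\Rhat}$. Equality holds at $R=\Rhat\in U_\epsilon$.

\smallskip\noindent
\textbf{Case 2:} $\ip{d_e}{v}<0$ for some $e\in\Theta^\epsilon$.
Let $R=\Rhat+td_e$ with $t>0$. Every $X\in K_\epsilon$ has $\ip{d_e}{X}\le-\epsilon=\ip{d_e}{\Rhat}$, so
\[
\|R-X\|^2-\|R-\Rhat\|^2=2t\ip{d_e}{\Rhat-X}+\|\Rhat-X\|^2\ge0.
\]
Hence $R\in U_\epsilon$, and $\ip{v}{R}\to-\infty$ as $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Since $|A|\ge2$, some policy never plays a target action. Its occupancy measure is supported on $N$, where each $d_e$ is nonnegative by \eqref{eq:diag}, so it is feasible for \eqref{P3}. The map $\pi\mapsto\psi^\pi$ is continuous, being a uniformly convergent series of polynomials. So $\Psi$ is compact and the maximum is attained. As $\psi^\pi(s,a)=\mu^\pi(s)\pi(a|s)$ with $\mu^\pi>0$, formula \eqref{eq:policy} inverts this map. Thus $\psi^{\piD}=\psi_{\max}$, and $\Gamma_e(\piD)\ge0$ for $e\in\Theta^{\epsA}$.

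Now take $v=\psi^\pi$ in Lemma~\ref{lem:key}. The objective of \eqref{P2a} equals $\widehat\rho^\pi$ if $\psi^\pi$ is feasible for \eqref{P3}, and $-\infty$ otherwise. So $\piD$ solves \eqref{P2a} with value $\widehat\rho^{\piD}$. Since $\Rbar\in U_{\epsA}$, this value is at most $\overline\rho^{\piD}$.
\end{proof}

\begin{remark}\label{rem:monotone}
Suppose instead that $\Rhat$ minimizes $\|R-\Rbar\|^2+g(R)$ over $K_{\epsA}$ with finite value, where $g:\mathbb R^{S\times A}\to\mathbb R\cup\{+\infty\}$ is nondecreasing in each coordinate. For example, $g$ may forbid raising more than $k$ rewards. For $v=\psi^{\piD}\ge0$ we have $g(\Rhat-tv)\le g(\Rhat)$. Hence \eqref{eq:square} still holds with $R=\Rbar$, and again $\overline\rho^{\piD}\ge\widehat\rho^{\piD}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:influence}}

Every reward function has a deterministic optimal policy. To see this, apply \eqref{eq:identity} with a best deterministic policy in the role of $\piT$. We may therefore take $\pi^*$ to be deterministic. The following lemma serves for both Theorem~\ref{thm:influence} and Theorem~\ref{thm:beta}.

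\begin{lemma}\label{lem:kappa}
Let $\kappa\in[0,1]$ satisfy $\Gamma_e(\piD)\ge\kappa\Gamma_e(\piT)+(1-\kappa)\Gamma_e(\pi^*)$ for all $e\in\Theta^{\epsA}$. Then $\Delta^{\piD}\le B(\kappa)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:key} with $v=\psi^{\piD}-\kappa\psi^{\piT}-(1-\kappa)\psi^{\pi^*}$ gives $\ip{v}{\Rbar}\ge\ip{v}{\Rhat}$, that is,
\[
\Delta^{\piD}\le\kappa\Delta^{\piT}+\widehat\Delta-(1-\kappa)\bigl(\widehat\rho^{\piT}-\widehat\rho^{\pi^*}\bigr).
\]
If $\pi^*=\piT$, the right side is $\widehat\Delta$. Otherwise $\widehat\rho^{\piT}-\widehat\rho^{\pi^*}\ge\epsA$, and the right side is at most $\kappa(\Delta^{\piT}+\epsA)+\widehat\Delta-\epsA$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
We check the hypothesis of Lemma~\ref{lem:kappa} for $\kappa=\zeta/(1+\zeta)$. It is vacuous if $\Theta^{\epsA}$ is empty. If a denominator vanishes, then $\kappa=1$ and it is \eqref{eq:cond}. In the remaining case $\zeta\ge0$, because $\Gamma_e$ is the score under the reward $d_e$ and so has a deterministic maximizer. The definition of $\zeta$ gives
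\[
\Gamma_e(\pi^*)-\Gamma_e(\piD)\le\zeta\bigl(\Gamma_e(\piD)-\Gamma_e(\piT)\bigr),
\]
which is the hypothesis after rearranging and dividing by $1+\zeta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:beta}}

\begin{proof}
Fix $e=(s,a)\in\Theta^{\epsA}$ and let $m=\mu^{\piT}(s)\ge\mu_{\min}$. Each entry of $d_e$ is within $\beta^\mu\le bm^2$ of the corresponding entry of the vector that equals $m$ at $(s,a)$, $-m$ at $(s,\piT(s))$, and $0$ elsewhere. Pairing with the probability vectors $\psi^{\piT}$ and $\psi^{\pi^*}$ gives
\[
\Gamma_e(\piT)\le-(1-b)m^2,
\qquad
\Gamma_e(\pi^*)\le m\,\mu^{\pi^*}(s)+bm^2.
\]
The first bound proves \eqref{eq:cond}, since $b\le1$ and $\Gamma_e(\piD)\ge0$.

By \eqref{eq:diag}, the coefficients in \eqref{eq:identity} sum to at most $1/\mu_{\min}$. Summing that identity for $\pi^*$ over the actions at $s$ therefore gives $\mu^{\pi^*}(s)-m\le\beta^\mu/\mu_{\min}\le bm$. Hence $\Gamma_e(\pi^*)\le(1+2b)m^2$. For $\kappa=\frac{1+2b}{2+b}$ we have $1-\kappa=\frac{1-b}{2+b}\ge0$, so
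\[
\kappa\Gamma_e(\piT)+(1-\kappa)\Gamma_e(\pi^*)\le0\le\Gamma_e(\piD),
\]
and Lemma~\ref{lem:kappa} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}

\begin{proof}
If \eqref{eq:cond} fails, then $v=\psi^{\piD}-\psi^{\piT}$ falls under the second case of Lemma~\ref{lem:key}. So $\Delta^{\piD}-\Delta^{\piT}=-\ip{v}{\Rbar}$ is unbounded above as $\Rbar$ ranges over $U_{\epsA}$.
\end{proof}

\section{Proofs of Section~\ref{sec:unknown}}\label{app:unknown}

By Lemma~\ref{lem:neighbor}, $\Rhat\in K_\epsilon$ exactly when $\epsilon\le\widehat\epsilon$. So $U_\epsilon$ contains $\Rhat$ for $\epsilon\le\widehat\epsilon$ and is empty for $\epsilon>\widehat\epsilon$. If $\epsilon<\widehat\epsilon$, then $\Theta^\epsilon$ is empty. For $R\in U_\epsilon$, Lemma~\ref{lem:key} with $v=\Rhat-R$ then gives $-\|R-\Rhat\|^2\ge0$, so $U_\epsilon=\{\Rhat\}$. Consequently
\begin{equation}\label{eq:union}
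\bigcup_{0<\epsilon\le\epsD}U_\epsilon=U_{\epsilon_0},
\end{equation}
and \eqref{P2b} is \eqref{P2a} with margin $\epsilon_0$.

\subsection{Proof of Theorem~\ref{thm:over}}

\begin{proof}
Since $\epsA\le\epsD$, equation \eqref{eq:union} gives $\Rbar\in U_{\epsilon_0}$. Theorem~\ref{thm:main} with margin $\epsilon_0$ then proves everything except the influence bound. If $\epsA=\widehat\epsilon$, then $\epsilon_0=\epsA$ and that bound is Theorem~\ref{thm:influence}. If $\epsA<\widehat\epsilon$, then $\Rbar=\Rhat$, so $\Delta^{\piD}=\widehat\Delta$ and the bound again holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:under}}

\begin{proof}
Here $\epsilon_0=\epsD<\widehat\epsilon$, so $U_{\epsilon_0}=\{\Rhat\}$. Problem \eqref{P2b} thus maximizes $\widehat\rho^\pi$, and by Lemma~\ref{lem:neighbor} its only solution is $\piT$.
\end{proof}

\end{document}
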